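\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\act}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\Ll}{\underline{L}}
\newcommand{\Lu}{\bar{L}}

\title{\bf Beyond Hessians and Lifted KL Functions:\\
A Short Convergence Proof for Bregman Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukkamala and Ochs showed that two non-alternating methods for matrix factorization, BPG-MF and its inertial version CoCaIn BPG-MF, converge to a critical point. Their proof compares the Hessian of the loss with that of a quartic kernel and then imports a separate convergence theory for each method. We give a short, self-contained proof of the whole result. Lagrange's identity replaces the Hessians and yields the optimal constants in the kernel. One lemma replaces both convergence theories. It uses the Kurdyka--{\L}ojasiewicz (KL) inequality only for the objective, and only at one point. The printed inertial theorem needs three conventions, on the KL hypothesis and on the backtracking parameters. We state them and show by examples that it is false without any one of them.
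\end{abstract}

\section{Introduction}
To approximate $A\in\R^{M\times N}$ by a product of $U\in\R^{M\times K}$ and $Z\in\R^{K\times N}$, one solves
\begin{equation}\label{eq:mf}
\min_{U,Z}\ \Big\{\Psi(U,Z)=f(U,Z)+\tfrac12\norm{A-UZ}_F^2\Big\},
\end{equation}
where $f$ collects regularizers and constraints. The loss $g=\frac12\norm{A-UZ}_F^2$ is quartic, so its gradient is not globally Lipschitz. Mukkamala and Ochs \cite{MO} overcame this with the kernel
\begin{equation}\label{eq:kernel}
h_a=3h_1+\norm{A}_Fh_2,\qquad h_2=\tfrac12\big(\norm{U}_F^2+\norm{Z}_F^2\big),\qquad h_1=h_2^2.
\end{equation}
Their main result has two parts. First, $h_a\pm g$ are convex \cite[Proposition 2.1]{MO}. Second, under a KL hypothesis, bounded sequences of the Bregman Proximal Gradient method (BPG-MF) and of its Convex--Concave Inertial version (CoCaIn BPG-MF) have finite length and converge to a critical point \cite[Theorems 2.1 and 2.2]{MO}. The second part is quoted from \cite{BSTV} and \cite{MOPS}, which contain most of the work. Our question is how little is needed to prove both parts from the definitions.

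\medskip\noindent\textbf{Contributions.} The complete proof is in Appendix~\ref{app:proofs}. It imports nothing beyond the elementary rules for subgradients.
\begin{itemize}
\item We prove the first part without differentiating, from the fact that a nonnegative quadratic form is convex. Both signs are treated together, and the constants $(3,\norm{A}_F)$ improve to the optimal pair $(1,\norm{A}_2)$.
\item We reduce both convergence theorems to a single inequality, \eqref{eq:star} below. The proof needs no KL function on a product space, no subgradients of a Lyapunov function, no study of the set of cluster points and no uniformized KL lemma. Inertia costs one extra term, $t^{-1/2}$, in the classical telescoping argument.
\end{itemize}
We also obtain the closed form updates by completing a square.

\medskip\noindent\textbf{Simple Illustration.} For scalars $u,z$ and $A=0$,
\[
h_1-g=\tfrac14(u^2+z^2)^2-\tfrac12u^2z^2=\tfrac14\norm{(u^2,z^2)}^2,
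\]
which is visibly convex. For matrices the cross terms do not cancel, but Lagrange's identity writes what remains as a sum of squares. So $h_1-g$ is still the squared norm of a quadratic map. Any two values of this map have a nonnegative inner product, and that alone forces convexity.

\subsection{Related Work}
\textbf{Quartic Kernels} were used for quadratic inverse problems in \cite{BSTV}, within the framework of \cite{BBT}, and for symmetric low-rank problems in \cite{DAB}. As in \cite{MO}, the required convexity is checked there through Hessians. These papers also reduce the update to a Euclidean step followed by a scalar equation; see \cite{DLT} for positively homogeneous regularizers. We claim no novelty for that formula.

\medskip\noindent\textbf{Descent Methods under the KL Property} are analyzed in \cite{ABS} and, through a uniformized KL inequality, in \cite{BST,BSTV}. Our final step, which telescopes and traps the iterates near one cluster point, is a condensed form of the argument in \cite{ABS}. We also use two known devices: a BPG step is a proximal step for the kernel $h/\tau-g$ (see \cite{ATP}), and a convex proximal step satisfies a three-point inequality \cite{CT}.

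\medskip\noindent\textbf{Inertial Methods} are usually treated by applying the KL inequality to a function of two consecutive iterates. This goes back to iPiano \cite{OCBP} and is the route of \cite{MOPS} and of later Bregman analyses \cite{WWb,G}. Our descent estimate \eqref{eq:descent} is a version of \cite[Lemma 5.1 and Proposition 5.1]{MOPS}, but we use it only as a statement about a sequence of numbers. That a quadratic term contributes a square root to the desingularizing function is familiar from the KL calculus of \cite{LP,WWa}.

\medskip\noindent\textbf{Nonmonotone Line Searches} provide the closest precedent for our lemma. The analysis in \cite{QTPQ}, see also \cite{KL}, uses a decreasing reference value and the KL property of the objective alone. It compares the objective with the reference value $m$ steps later, and then sums over overlapping windows. We compare it with half of the current gap to the limit, which gives a one-step recursion.

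\section{Problem Setting and Algorithms}
\textbf{Notation.} We write $x=(U,Z)\in\R^d$. The Euclidean (Frobenius) norm of any array is $\norm{\cdot}$, and $\norm{A}_2$ is the spectral norm. For a differentiable $q$, convex or not,
\[
D_q(x,y)=q(x)-q(y)-\act{\nabla q(y),x-y}.
\]
The limiting subdifferential is denoted by $\partial$, and $x$ is \emph{critical} if $0\in\partial\Psi(x)$. We use three standard facts \cite[Theorem 10.1, Exercise 8.8, Proposition 8.12]{RW}: minimizers are critical (Fermat's rule), $\partial(F+q)=\partial F+\nabla q$ for $q\in C^1$, and critical points of convex functions are minimizers.

As in \cite{MO}, the convergence theorems concern a general sum $\Psi=f+g$ and a general kernel $h$.

\begin{assumption}\label{as:basic}
(i) $f:\R^d\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $\Psi$ is bounded below.
(ii) $g,h:\R^d\to\R$ are differentiable, with gradients that are Lipschitz on bounded sets.
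(iii) $h$ is $\sigma$-strongly convex for some $\sigma>0$.
\end{assumption}

\begin{definition}[$L$-smad property \cite{BSTV}]
The function $g$ is \emph{$L$-smad} with respect to $h$ if both $Lh-g$ and $Lh+g$ are convex. In that case $|D_g|\le LD_h$.
\end{definition}

\begin{definition}[KL property]
$\Psi$ has the \emph{KL property at} $\bar x$ if there are $\rho,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to\R_+$, with $\varphi(0)=0$ and with a continuous derivative $\varphi'>0$ on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
\varphi'\big(\Psi(x)-\Psi(\bar x)\big)\dist\big(0,\partial\Psi(x)\big)\ge1
\end{equation}
whenever $\norm{x-\bar x}<\rho$ and $0<\Psi(x)-\Psi(\bar x)<\eta$. It has the \emph{KL property} if this holds at every point of $\dom\partial\Psi$.
\end{definition}

If $f$ and $g$ are semi-algebraic, as in all the factorization models of \cite{MO}, then $\Psi$ has the KL property \cite{BDLS}.

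\subsection{BPG-MF: The Method without Inertia}
For $\tau>0$ put $q_\tau=h/\tau-g$. The Bregman proximal gradient mapping is
\begin{equation}\label{eq:T}
\begin{aligned}
T_\tau(y)&=\argmin_u\big\{f(u)+\act{\nabla g(y),u-y}+\tfrac1\tau D_h(u,y)\big\}\\
&=\argmin_u\big\{\Psi(u)+D_{q_\tau}(u,y)\big\}.
\end{aligned}
\end{equation}
The two objectives differ by the constant $g(y)$. The supercoercivity assumed in \cite{MO} only ensures that $T_\tau(y)\neq\emptyset$. We omit it, since the theorems start from a given sequence.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{\textbf{BPG-MF.} Given $x^1\in\R^d$ and $\lambda>0$, choose $x^{k+1}\in T_\lambda(x^k)$ for $k=1,2,\dots$}}

\begin{theorem}[Global Convergence of BPG-MF]\label{thm:bpg}
Let Assumption~\ref{as:basic} hold, let $g$ be $L$-smad with respect to $h$, and let $0<\lambda L<1$. If $\Psi$ has the KL property, then every bounded BPG-MF sequence satisfies $\sum_k\norm{x^{k+1}-x^k}<\infty$ and converges to a critical point of $\Psi$.
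\end{theorem}

The proof is in Section~\ref{ssec:bpg}.

\subsection{The Optimal Constants in the Bregman Distance}
\begin{proposition}\label{prop:smad}
The loss $g=\frac12\norm{A-UZ}^2$ is $L$-smad with respect to $c_1h_1+c_2h_2$ if and only if $Lc_1\ge1$ and $Lc_2\ge\norm{A}_2$. In particular, it is $L$-smad with respect to $h_a$ for every $L\ge1$.
\end{proposition}

The proof is in Section~\ref{ssec:smad}. For $c_1,c_2>0$ the kernel is a $c_2$-strongly convex polynomial, so parts (ii) and (iii) of Assumption~\ref{as:basic} hold. Thus Theorem~\ref{thm:bpg} and Theorem~\ref{thm:cocain} below apply to \eqref{eq:mf}.

\subsection{CoCaIn BPG-MF: The Inertial Method}
\begin{assumption}\label{as:semi}
The function $f-\frac\alpha2\norm{\cdot}^2$ is convex for some $\alpha\in\R$.
\end{assumption}

\noindent\fbox{\parbox{0.97\textwidth}{\textbf{CoCaIn BPG-MF.} Fix $0<\varepsilon<\delta<1$, $x^0=x^1\in\dom f$, $\Lu_0>\frac{-\alpha}{(1-\delta)\sigma}$ and $0<\tau_0\le\Lu_0^{-1}$. For $k=1,2,\dots$, set
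\[
y^k=x^k+\gamma_k(x^k-x^{k-1}),\qquad x^{k+1}\in T_{\tau_k}(y^k),
\]
where $\gamma_k\ge0$, $\Ll_k$, $\Lu_k\ge\Lu_{k-1}$ and $0<\tau_k\le\min\{\tau_{k-1},\Lu_k^{-1}\}$ are chosen so that
\begin{align}
(1+\Ll_k\tau_{k-1})D_h(x^k,y^k)&\le(\delta-\varepsilon)D_h(x^{k-1},x^k),\label{eq:inertia}\\
D_g(x^k,y^k)&\ge-\Ll_kD_h(x^k,y^k),\label{eq:lower}\\
D_g(x^{k+1},y^k)&\le\Lu_kD_h(x^{k+1},y^k).\label{eq:upper}
\end{align}}}

\medskip
The parameters are understood not to degenerate:
\begin{equation}\label{eq:nondeg}
\inf_k\tau_k>0,\qquad \kappa:=\inf_k\big(\tau_{k-1}^{-1}+\Ll_k\big)>0.
\end{equation}
This is automatic for the backtracking of \cite{MO} with $\tau_k=\min\{\tau_{k-1},\Lu_k^{-1}\}$, provided $g$ is $L$-smad. Indeed, that procedure tries only positive values of $\Ll_k$. It multiplies $\Lu_k$ by a fixed factor $\nu$ only when \eqref{eq:upper} fails, so $\Lu_k\le\max\{\Lu_0,\nu L\}$. The $L$-smad property plays no other role for this method.

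\begin{theorem}[Global Convergence of CoCaIn BPG-MF]\label{thm:cocain}
Let Assumptions~\ref{as:basic} and~\ref{as:semi} hold. If $\Psi$ has the KL property, then every bounded CoCaIn BPG-MF sequence with \eqref{eq:nondeg} satisfies $\sum_k\norm{x^{k+1}-x^k}<\infty$ and converges to a critical point of $\Psi$.
\end{theorem}

The proof is in Section~\ref{ssec:cocain}. The statement printed in \cite{MO} leaves \eqref{eq:nondeg} implicit and attributes the KL property to ``$f,g$''. Appendix~\ref{app:disc} shows that it is false without either half of \eqref{eq:nondeg}, and false if $f$ and $g$ are only KL separately. It also shows that our KL hypothesis follows from the one used in the original proof.

\subsection{Closed Form Update Steps}
\begin{proposition}\label{prop:closed}
Let $h=c_1h_1+c_2h_2$ with $c_1,c_2>0$. Let $f=p+\mu h_2$, where $\mu\ge0$ and $p(tx)=tp(x)$ for all $t>0$. Put $P=\tau\nabla g(y)-\nabla h(y)$. If $v$ minimizes $\tau p(\cdot)+\frac12\norm{\cdot+P}^2$ and $r$ is the positive root of
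\[
c_1\norm{v}^2r^3+(c_2+\tau\mu)r=1,
\]
then $rv\in T_\tau(y)$.
\end{proposition}

This covers $\ell_1$ and nuclear norm penalties, nonnegativity constraints and sparsity constraints. The proof is in Section~\ref{ssec:closed}.

\section*{Conclusion and Extensions}
The convergence result of \cite{MO} follows from Lagrange's identity and one lemma on sequences. Both are easy to reuse. The lemma accepts any rule for choosing $y^k$ that satisfies \eqref{eq:star}. The proof of the $L$-smad property also covers matrix completion with a mask $P_\Omega$. In Section~\ref{ssec:smad}, replace $A$ by $P_\Omega A$, replace $UZ$ by $P_\Omega(UZ)$ in $Q_+$, and append the unobserved entries of $\sqrt2\,UZ$ to $Q_-$.

\appendix
\section{Discussion}\label{app:disc}
This appendix explains the wording of Theorem~\ref{thm:cocain}. The proofs do not depend on it.

\medskip\noindent\textbf{The lifted KL hypothesis implies ours.} The analysis in \cite[Section 5.2]{MOPS} applies the KL inequality to a function $F(x,x')=\Psi(x)+cD_h(x',x)$ with $c>0$. We have $F(x,x')\ge\Psi(x)$, with equality on the diagonal. So each regular subgradient $w$ of $\Psi$ at $x$ gives a regular subgradient $(w,0)$ of $F$ at $(x,x)$. Passing to limits gives $\dist(0,\partial F(x,x))\le\dist(0,\partial\Psi(x))$. Hence the KL property of $F$ at $(\bar x,\bar x)$ implies that of $\Psi$ at $\bar x$.

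\medskip
In the next three examples $h=\frac12\norm{\cdot}^2$, $\Lu_k=1$, $f$ is linear and $\nabla g$ is globally Lipschitz. Unused variables may be added to reach any larger dimension.

\medskip\noindent\textbf{The first half of \eqref{eq:nondeg} cannot be omitted.} Take $f=0$, $g=h$, $\gamma_k=\Ll_k=0$, $\tau_k=2^{-k}$ and $x^1\ne0$. Then $x^{k+1}=(1-2^{-k})x^k$ converges to a nonzero point, which is not critical.

\medskip\noindent\textbf{The second half cannot be omitted.} On $\R$, take $f=0$, $\tau_k=1$ and a piecewise polynomial $g\in C^2$ with $g(x)=-x$ for $|x|\le\frac12$ and $g(x)=|x|-\frac12$ for $|x|\ge1$. From $x^0=x^1=1$ the first step is admissible and gives $x^2=0$. Put $d_2=1$ and, for $k\ge2$,
\[
d_{k+1}=\frac{\delta-\varepsilon}4d_k^2,\qquad \gamma_k=\frac{1+d_{k+1}}{d_k},\qquad \Ll_k=-\frac1{(1+d_{k+1})^2}.
\]
Inductively, $x^{k+1}=y^k+1=x^k-d_{k+1}\in[-\frac13,0]$. Since $D_g(\cdot,y^k)=\frac12$ on this interval, \eqref{eq:lower} and \eqref{eq:upper} hold with equality. Condition \eqref{eq:inertia} reads $d_{k+1}+\frac12d_{k+1}^2\le2d_{k+1}$, which is true. Yet $g'=-1$ at the limit.

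\medskip\noindent\textbf{Separate KL properties of $f$ and $g$ do not suffice.} For $u>0$ let
\[
\theta(u)=e^{-1/u},\qquad s(u)=\sin(1/u),\qquad w(u)=s(u)-s(u-\theta(u)),
\]
and define
\[
G(u,z)=\int_0^u(\theta+ws')+\big(z-s(u)\big)w(u)\quad(u>0),\qquad G(u,z)=0\quad(u\le0).
\]
Since $w(u)=\theta(u)\int_0^1s'(u-t\theta(u))\,dt$, each derivative of $G$ is $O(\theta(u)u^{-n})$ for some $n$ as $u\downarrow0$, locally uniformly in $z$. So $G$ is smooth, and all its derivatives vanish on $u=0$.

Let $\Psi$ be smooth, compactly supported and equal to $G$ near $[0,1]\times[-1,1]$. Let $f$ be linear with $\norm{\nabla f}>\max\norm{\nabla\Psi}$, and let $g=\Psi-f$. Neither $f$ nor $g$ has a critical point, so both have the KL property.

For $0<u\le1$ we have $\nabla\Psi(u,s(u))=(\theta(u),w(u))$. With $\tau_k=1$, $\gamma_k=\Ll_k=0$ and $x^1=(u_1,s(u_1))$, the iterates are therefore $x^k=(u_k,s(u_k))$, where $u_{k+1}=u_k-\theta(u_k)$. Choose $u_1>0$ so small that $\norm{\nabla^2\Psi}_2\le1$ on $[0,u_1]\times[-1,1]$; then \eqref{eq:upper} holds. Now $1/u_k\to\infty$ with increments tending to $0$. So $\sin(1/u_k)$ has no limit, and the bounded sequence $(x^k)$ does not converge.

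\section{Technical Lemmas and Proofs}\label{app:proofs}
Both theorems are instances of the following lemma.

\begin{lemma}\label{lem:main}
Let Assumption~\ref{as:basic} hold, and let $(x^k)$ be a bounded sequence with $x^{k+1}\in T_{\tau_k}(y^k)$ and $\tau_k\to\tau>0$. Suppose that there are $C>0$ and real numbers $E_k\ge\Psi(x^k)$ such that, for all large $k$,
\begin{equation}\label{eq:star}
\norm{x^{k+1}-x^k}^2+\norm{y^k-x^k}^2+\big(E_{k+1}-\Psi(x^{k+1})\big)\le C\,(E_k-E_{k+1}).
\end{equation}
Then every cluster point $\bar x$ of $(x^k)$ is critical. If $\Psi$ has the KL property at $\bar x$, then $\sum_k\norm{x^{k+1}-x^k}<\infty$ and $x^k\to\bar x$.
\end{lemma}

\begin{proof}
All indices below are large. The numbers $E_k$ are nonincreasing and bounded below, so they have a limit $E$. By \eqref{eq:star}, $\Psi(x^k)\to E$ and $x^{k+1}-y^k\to0$.

\emph{Criticality.} By \eqref{eq:T}, for every $u$,
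\[
\Psi(x^{k+1})+D_{q_{\tau_k}}(x^{k+1},y^k)\le\Psi(u)+D_{q_{\tau_k}}(u,y^k).
\]
Let $x^{k+1}\to\bar x$ along a subsequence. Using lower semicontinuity for the first inequality, we get
\[
\Psi(\bar x)\le E\le\Psi(u)+D_{q_\tau}(u,\bar x)\qquad\text{for all }u.
\]
Taking $u=\bar x$ shows that $E=\Psi(\bar x)$ and that $\bar x$ minimizes the right-hand side. Fermat's rule gives $0\in\partial\Psi(\bar x)$.

\emph{Finite length.} Subtract a constant so that $E=\Psi(\bar x)=0$. If some $E_k$ is $0$, the sequence is eventually constant by \eqref{eq:star}. So assume $0<E_k<\eta$, with $\rho,\eta,\varphi$ as in \eqref{eq:KL}, and put $e_k=\sqrt{E_{k-1}-E_k}$.

Fermat's rule in \eqref{eq:T} gives $\nabla q_{\tau_k}(y^k)-\nabla q_{\tau_k}(x^{k+1})\in\partial\Psi(x^{k+1})$. The maps $\nabla q_{\tau_k}$ are Lipschitz on bounded sets, uniformly in $k$. Hence \eqref{eq:star} provides a constant $b>0$ with
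\begin{equation}\label{eq:b}
\max\Big\{\norm{x^k-x^{k-1}},\ \dist\big(0,\partial\Psi(x^k)\big),\ \sqrt{2\big(E_k-\Psi(x^k)\big)}\Big\}\le b\,e_k.
\end{equation}
The function $\omega(t)=b\big(\varphi'(t/2)+t^{-1/2}\big)$ is nonincreasing on $(0,\eta)$ and integrable near $0$. We claim that
\[
\omega(E_k)\,e_k\ge1\qquad\text{whenever }\norm{x^k-\bar x}<\rho.
\]
Indeed, if $\Psi(x^k)\ge E_k/2$, then \eqref{eq:KL} and \eqref{eq:b} give $1\le\varphi'(E_k/2)\,be_k$. Otherwise \eqref{eq:b} gives $\sqrt{E_k}\le be_k$.

For these indices $k$ it follows that
\[
2e_{k+1}-e_k\le\frac{e_{k+1}^2}{e_k}\le\omega(E_k)(E_k-E_{k+1})\le\int_{E_{k+1}}^{E_k}\omega.
\]
In terms of $R_k=b\big(e_k+\int_0^{E_k}\omega\big)$, this says
\begin{equation}\label{eq:R}
\norm{x^{k+1}-x^k}\le be_{k+1}\le R_k-R_{k+1}\qquad\text{whenever }\norm{x^k-\bar x}<\rho.
\end{equation}
Since $0\le R_k\to0$, some large $m$ satisfies $\norm{x^m-\bar x}+R_m<\rho$. By \eqref{eq:R}, this inequality passes from each index to the next. So \eqref{eq:R} applies to all $k\ge m$, and $\sum_{k\ge m}\norm{x^{k+1}-x^k}\le R_m$. The sequence therefore converges, and its limit is the cluster point $\bar x$.
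\end{proof}

\subsection{Proof of Theorem~\ref{thm:bpg}}\label{ssec:bpg}
\begin{proof}
Comparing $x^{k+1}$ with $u=x^k$ in \eqref{eq:T} gives, for $k\ge2$,
\[
\Psi(x^k)-\Psi(x^{k+1})\ge D_{q_\lambda}(x^{k+1},x^k)\ge\Big(\frac1\lambda-L\Big)\frac\sigma2\norm{x^{k+1}-x^k}^2.
\]
This is \eqref{eq:star} with $y^k=x^k$ and $E_k=\Psi(x^k)$, so Lemma~\ref{lem:main} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cocain}}\label{ssec:cocain}
\begin{proof}
Put $\Delta_k=D_h(x^{k-1},x^k)/\tau_{k-1}$. The function
\[
u\mapsto\Psi(u)+D_{q_{\tau_k}}(u,y^k)-\frac\delta{\tau_k}D_h(u,x^{k+1})
\]
equals $f+(1-\delta)h/\tau_k$ up to an affine term. It is convex, because $(1-\delta)\sigma/\tau_k\ge(1-\delta)\sigma\Lu_0>-\alpha$. The point $x^{k+1}$ minimizes the sum of the first two terms, and the third has zero gradient there. So $x^{k+1}$ is critical for this convex function, and hence minimizes it. Compare its values at $x^{k+1}$ and $x^k$. Since $D_{q_{\tau_k}}(x^{k+1},y^k)\ge0$ by \eqref{eq:upper}, we obtain from \eqref{eq:lower}
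\begin{equation}\label{eq:descent}
\Psi(x^{k+1})+\delta\Delta_{k+1}\le\Psi(x^k)+\big(\tau_k^{-1}+\Ll_k\big)D_h(x^k,y^k).
\end{equation}
Condition \eqref{eq:inertia} says that $(\tau_{k-1}^{-1}+\Ll_k)D_h(x^k,y^k)\le(\delta-\varepsilon)\Delta_k$. In particular $D_h(x^k,y^k)\le\Delta_k/\kappa$. The steps $\tau_k$ decrease to a positive limit, so $\tau_k^{-1}-\tau_{k-1}^{-1}\le\varepsilon\kappa/2$ for large $k$. The last term of \eqref{eq:descent} is then at most $(\delta-\varepsilon/2)\Delta_k$. Consequently
\[
E_k:=\Psi(x^k)+\big(\delta-\tfrac\varepsilon4\big)\Delta_k
\qquad\text{satisfies}\qquad
E_k-E_{k+1}\ge\tfrac\varepsilon4(\Delta_k+\Delta_{k+1}).
\]
By strong convexity, the three terms on the left of \eqref{eq:star} are at most $2\tau_0\Delta_{k+1}/\sigma$, $2\Delta_k/(\sigma\kappa)$ and $\Delta_{k+1}$, respectively. So \eqref{eq:star} holds and Lemma~\ref{lem:main} applies.
\end{proof}

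\subsection{Proof of Proposition~\ref{prop:smad}}\label{ssec:smad}
\begin{proof}
Let $U\wedge Z$ be the array of all numbers $U_{il}Z_{l'j}-U_{il'}Z_{lj}$ with $l<l'$. Lagrange's identity, summed over the rows $i$ of $U$ and the columns $j$ of $Z$, reads
\[
\norm{UZ}^2+\norm{U\wedge Z}^2=\norm{U}^2\norm{Z}^2.
\]
Hence $4h_1\pm2\norm{UZ}^2=\norm{Q_\pm}^2$ for the homogeneous quadratic maps
\[
Q_+(x)=\big(\norm{U}^2+\norm{Z}^2,\ \sqrt2\,UZ\big),\qquad
Q_-(x)=\big(\norm{U}^2,\ \norm{Z}^2,\ \sqrt2\,U\wedge Z\big).
\]
The same identity bounds both $\norm{UZ}$ and $\norm{U\wedge Z}$ by $\norm U\norm Z$. So, for either map $Q$ and any $x'=(U',Z')$,
\[
\act{Q(x),Q(x')}\ge\norm U^2\norm{U'}^2+\norm Z^2\norm{Z'}^2-2\norm U\norm Z\norm{U'}\norm{Z'}\ge0.
\]
A nonnegative quadratic form is convex. Therefore
\[
\norm{Q(x)}^2=\max_{x'}\big\{2\act{Q(x),Q(x')}-\norm{Q(x')}^2\big\}
\]
is convex, as a maximum of convex functions of $x$. The quadratic forms $\norm A_2h_2\mp\act{A,UZ}$ are also nonnegative, since $|\act{A,UZ}|=|\act{U^TA,Z}|\le\norm A_2\norm U\norm Z$. Thus
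\[
h_1+\norm A_2h_2\pm g=\tfrac14\norm{Q_\pm}^2+\big(\norm A_2h_2\mp\act{A,UZ}\big)\pm\tfrac12\norm A^2
\]
is convex. Adding nonnegative multiples of the convex functions $h_1$ and $h_2$ proves sufficiency. This includes $h_a$, because $\norm A_2\le\norm A_F$.

The converse is not needed for convergence. To prove it, let $a,a'$ be unit vectors with $a^TAa'=\norm A_2$, and let $e\in\R^K$ be a unit vector. On the plane $U=s\,ae^T$, $Z=t\,ea'^T$, the function $L(c_1h_1+c_2h_2)-g$ equals, up to a constant,
\[
\tfrac14Lc_1(s^2+t^2)^2+\tfrac12Lc_2(s^2+t^2)+\norm A_2\,st-\tfrac12s^2t^2.
\]
Convexity near the origin forces $Lc_2\ge\norm A_2$. The second derivative in $t$ at $(s,0)$ is $(Lc_1-1)s^2+Lc_2$, which forces $Lc_1\ge1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}\label{ssec:closed}
\begin{proof}
The set $T_\tau(y)$ consists of the minimizers of $\tau f(u)+\act{P,u}+h(u)$. By the equation for $r$, this function equals, up to a constant,
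\[
\Big[\tau p(u)+\act{P,u}+\frac1{2r}\norm u^2\Big]+\frac{c_1}4\big(\norm u^2-r^2\norm v^2\big)^2.
\]
At $u=rw$ the bracket is $r\big(\tau p(w)+\act{P,w}+\frac12\norm w^2\big)$, which is least at $w=v$. The last term is nonnegative and vanishes at $u=rv$.
\end{proof}

\end{document}
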